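# Sharp sampling rates for data recovery from grossly corrupted Fourier observations via ℓ1 minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-sparse vector in $\mathbb C^n$ from $m$ random Fourier measurements by weighted $\ell_1$ minimization. A fixed fraction of the measurements, at random locations, is grossly corrupted. This fraction may be anything below $1/2$ if the errors are chosen by an adversary, and anything below $1$ if they have random signs. We prove that $m\gtrsim k\ln(en/m)$ measurements, the Gaussian rate, suffice for all signals on almost every support. On an arbitrary support, $m\gtrsim k\ln(2k)\ln(en/m)$ suffice for almost all signs. For large $k$, no choice of the weight improves either order. The bound previously available was $k\ln^2n$, for random signs. The guarantees hold for every $n$ and every unitary matrix with bounded entries, and they are stable under dense noise. We also give a criterion for a fixed signal, and show that some condition on the signal beyond sparsity is unavoidable.

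# 1. Introduction

Compressed sensing recovers a $k$-sparse signal $x^{(0)}\in\mathbb C^n$ from a short measurement vector $b=Ax^{(0)}$ by solving

$$\min_x\|x\|_1\quad\text{s.t.}\quad Ax=b. \tag{1.1}$$

In magnetic resonance imaging and radar, the rows of $A$ come from a Fourier matrix. If $m$ rows are drawn at random, then $m\gtrsim k\ln n$ suffices for any fixed signal [4].

A single faulty sensor can ruin (1.1). One therefore writes $b=Ax^{(0)}+f^{(0)}$, where $f^{(0)}$ has $s$ nonzero entries of arbitrary size, and solves

$$\min_{x,f}\|x\|_1+\|f\|_1\quad\text{s.t.}\quad \lambda Ax+f=b. \tag{1.2}$$

We ask how many measurements (1.2) needs when $s$ is a constant fraction of $m$.

*Existing works on compressed sensing with corruption.* For Gaussian matrices, Wright and Ma [6] showed that dense errors can be corrected, and Li [2] obtained the rate $m\gtrsim k\ln(en/m)$. Candès and Romberg [5] treated the full Fourier matrix with $s=o(n)$. For partial Fourier and similar matrices, Li [2] and Nguyen and Tran [3] allowed $s\asymp m$, assuming random signs and $m\gtrsim k\ln^2n$. Li asked whether the random signs and the extra logarithm can be removed.

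Su [1] stated a theorem that removes both when $n$ is prime and $m\asymp n$, and asked for an extension to all $n$ and to bounded orthonormal systems. However, the constant in that theorem depends on the instance, and the theorem is false if the constant is taken to be absolute (section 2.3).

*Our contributions.* We determine the right logarithmic factors. On almost every support, $\ln^2n$ can be replaced by $\ln(en/m)$, with no assumption on signs. On an arbitrary support with random signs, it can be replaced by $\ln(2k)\ln(en/m)$. We prove matching lower bounds that hold for all $\lambda$ at once. We also prove a corrected form of Su's theorem for a fixed signal, in the generality he asked for.

*Organization of the paper.* Section 2 states the results and compares them with earlier work. Section 3 is a road map of the proofs, and section 4 concludes. Complete proofs are in appendix A.

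# 2. Main result

## 2.1 Notations and problem statement

*Notations.* Let $[n]=\{1,\dots,n\}$ with $n\ge2$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. We put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. A *random subset* of a given size is uniformly distributed among the subsets of that size. The letters $c,C$ denote positive absolute constants that may change between occurrences. The absolute constants $c_0,C_0$ are fixed in lemma 3.1.

Let $U$ be an $n\times n$ unitary matrix with $|U_{tj}|\le K/\sqrt n$. The Fourier matrix $U_{tj}=n^{-1/2}e^{2\pi itj/n}$ has $K=1$. Let $\Lambda\subseteq[n]$ be a random subset of size $m$, let $B\subseteq\Lambda$ be a random subset of size $s$, and put $G=\Lambda\setminus B$. With $\tilde A=\sqrt{n/m}\,U(\Lambda,[n])$, we observe

$$b=\tilde Ax^{(0)}+f^{(0)}\in\mathbb C^\Lambda,\qquad \operatorname{supp}f^{(0)}\subseteq B. \tag{2.1.1}$$

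**Definition 2.1** (admissible corruptions). We consider two models.

- **Model A.** Here $s<m/2$ and $\gamma=1-2s/m$. Every vector supported in $B$ is admissible. It may depend on $\Lambda$, $B$ and the signal.
- **Model R.** Here $s<m$ and $\gamma=1-s/m$. Let $\omega_t$, $t\in[n]$, be independent symmetric random variables of modulus one, independent of $(\Lambda,B)$. A vector $f$ supported in $B$ is admissible if $f_t=\omega_t|f_t|$. Its magnitudes are arbitrary.

In both models we put

$$M=\frac{\gamma^2m}{K^2}\le n,\qquad L=\ln\frac{en}{M}\ge1. \tag{2.1.2}$$

Under the substitution $z=\lambda x$, program (1.2) becomes

$$\min_z\ F(z),\qquad F(z)=\|z\|_1+\lambda\|b-\tilde Az\|_1. \tag{2.1.3}$$

Recovery is *exact* if $x^{(0)}$ is the unique minimizer. The residual is then $f^{(0)}$.

We use the norm $\|u\|_U=n^{-1/2}\|Uu\|_1$. It satisfies

$$K^{-1}\|u\|_\infty\le\|u\|_U\le\|u\|_2. \tag{2.1.4}$$

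**Definition 2.2** (cost of a sign pattern). For $S\subseteq[n]$, $\sigma=\operatorname{sgn}(x^{(0)}_S)$ and $a\in\{1/2,1\}$, let

$$\kappa_a=\max\{\operatorname{Re}\langle\sigma,u\rangle-a\|u_{S^c}\|_1:\ \|u\|_U\le1\}.$$

If $S$ is the support of $x^{(0)}$ and $|S|=k$, then (2.1.4) and the test vector $\sigma/\sqrt k$ give

$$\sqrt k\le\kappa_1\le\kappa_{1/2}\le Kk. \tag{2.1.5}$$

## 2.2 Recovery guarantee

**Theorem 2.1.** *Let $\lambda=c_0/\sqrt L$, $k\ge1$ and $0<\varepsilon<1/3$. In either model, each conclusion below holds with probability at least $1-\varepsilon-n^{-10}$.*

*(i) Let $S$ be a random subset of $[n]$ of size $k$, and suppose that*

$$m\ge C\,\frac{K^2}{\gamma^2}\,\big(k+\ln^2(1/\varepsilon)\big)\,L. \tag{2.2.1}$$

*Then recovery is exact simultaneously for all $x^{(0)}$ supported in $S$ and all admissible $f^{(0)}$.*

*(ii) Let $x^{(0)}$ have any fixed support $S$ of size $k$ and independent symmetric signs, and suppose that*

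$$m\ge C\,\frac{K^2}{\gamma^2}\,k\ln(2k/\varepsilon)\,L. \tag{2.2.2}$$

*Then recovery is exact for all admissible $f^{(0)}$.*

Part (ii) follows from a guarantee in which nothing about the signal is random.

**Theorem 2.2.** *Fix $S$ of size $k\ge1$, and assume $M\ge C_0k\ln n$. In either model, with probability at least $1-n^{-10}$, recovery is exact for all $x^{(0)}$ supported in $S$, all admissible $f^{(0)}$, and all $\lambda>0$ such that*

$$\frac{4\kappa_{1/2}}{\gamma\sqrt m}\le\lambda\le\frac{c_0}{\sqrt L}. \tag{2.2.3}$$

Such a $\lambda$ exists once $\gamma^2m\ge C\kappa_{1/2}^2L$. The converse has the same form.

**Theorem 2.3.** *Let $U$ be the Fourier matrix of any order $n$, and let $C\ln n\le s<m$. Fix $x^{(0)}\ne0$ with support $S$. Let $f^{(0)}$ have support $B$ and independent uniform $\pm1$ signs, as in model R. If*

$$m^2\le c\,s\,\kappa_1^2\,\ln\Big(e+\frac{ns}{m^2}\Big), \tag{2.2.4}$$

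*then with probability at least $0.9$ there is no $\lambda>0$ for which $x^{(0)}$ minimizes (2.1.3).*

An adversary may use random signs, so this lower bound also applies to model A.

Consider the Fourier matrix. Fix $\varepsilon$ and the corruption rate $s/m$, in $(0,1/2)$ for model A or in $(0,1)$ for model R. Let $k$ be large and $s\ge C\ln n$. With constants depending on $\varepsilon$ and the rate, we obtain the following conclusions.

- **Random support, all signs.** The threshold for (2.1.3) is at $m\asymp k\ln(en/m)$. Necessity holds for every signal with $k$ nonzero entries, by (2.1.5).
- **Worst-case support, random signs.** The threshold is at $m\asymp k\ln k\,\ln(en/m)$. Necessity holds because random signs on an interval have $\kappa_1\gtrsim\sqrt{k\ln k}$ (lemma 3.5). In particular, $k\ln^2n$ measurements are needed when $k=n^a$ with $0<a<1$ fixed.
- **The regime $m\asymp n$ of [1].** A constant weight $\lambda$ works. It allows $k\ln k\lesssim m$ on every support with random signs. It allows $k\lesssim m$, with no logarithm, on almost every support with all signs.

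The limit $1/2$ in model A cannot be raised. If $s=m/2$, the errors can replace the data on $B$ by those of a second signal, and $B$ and $G$ are exchangeable.

## 2.3 Existing works and our contribution

Nguyen and Tran [3] require $m\gtrsim K^4k\ln^2n$ at a constant corruption rate. Li [2], for independent rows, requires $m\gtrsim K^2k\ln^2n$ and $s\le cm/K^2$. Both assume random signs of the signal, and neither lets the signs of the errors depend on the sample. At a fixed corruption rate and $\varepsilon=n^{-3}$, condition (2.2.2) asks for at most $CK^2k\ln^2n$ measurements, and the permitted rate does not depend on $K$.

In the present sampling model, our results answer Li's question about the extra logarithm. It can be removed on random supports, and also when $m\asymp n$ and $K$ is bounded. It cannot be removed in general.

Theorem 2.1 of [1] allows arbitrary signs and supports. Its hypothesis contains a constant $c$, which the proof sets equal to $1-\xi_k(\Phi)$. This quantity depends on $n$ and on the sample, and it is only shown to be positive. The rates deduced in [1] need it to be bounded below.

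No absolute $c$ is possible. Take $n$ prime and large, and let

$$m=\lceil n/2\rceil,\qquad s=\lfloor m/10\rfloor,\qquad \varepsilon=0.1,\qquad\lambda=1/\sqrt{\ln(2n/\varepsilon)}.$$

Let $x^{(0)}$ be the indicator of an interval of length $k=\lfloor n^{2/3}\rfloor$. For any fixed $c$, the hypotheses of [1] hold for large $n$ and predict success with probability at least $0.7$ for every error pattern. But $\kappa_1\ge k/2$ by lemma 3.5. So theorem 2.3 bounds the success probability, averaged over the signs of the errors, by $0.1$. The same signal contradicts the $k\ln^2n$ claim of [7]. That paper notes the Dirac comb obstruction for square $n$, and Bandeira, Lewis and Mixon [11] showed that primality does not remove the square-root bottleneck in uniform demixing.

The closest result to theorem 2.1(i) is that of Chen, Zhang, Ji, Dong and Liu [10]. For uncorrupted data and a fixed ratio $m/n$, they show that (1.1) recovers all signals on a random support when $m\gtrsim K^2k\ln(eK^2n/m)$. We obtain the same order at every sampling ratio and with a constant fraction of gross errors.

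Uniform guarantees over all error locations are given in [8], at a cost involving the product $ks$, and in [9], for different sensing or corruption models. Random locations with adversarial values, as in model A, were studied for Fourier-sparse functions by Chen and De [12].

## 2.4 Stable recovery guarantee

Now let $b=\tilde Ax^{(0)}+f^{(0)}+v$ with $v$ arbitrary, and allow $x^{(0)}$ to have arbitrary entries outside $S$. The program is unchanged and needs no estimate of the noise level.

**Theorem 2.4.** *Under the hypotheses of theorem 2.1 or 2.2, imposed on $x^{(0)}_S$, and with the same probability, the error $u=\hat z-x^{(0)}$ of every minimizer $\hat z$ of (2.1.3) satisfies*

$$\|u_{S^c}\|_1+\lambda\gamma\sqrt m\,\|u\|_U\le8\big(\|x^{(0)}_{S^c}\|_1+\lambda\|v\|_1\big). \tag{2.4.1}$$

*In the setting of theorem 2.1(i), $\|u_{S^c}\|_1$ may be replaced by $\|u\|_1$.*

# 3. Proof road map

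For the recovery guarantees we bound the increments of the two terms of $F$ separately. The first lemma handles the data term, and it does not involve the signs of the signal.

**Lemma 3.1.** *There are absolute constants $c_0,C_0$ with the following property. Fix $S$ of size $k\ge0$, and assume $M\ge C_0\max(k,1)\ln n$. With probability at least $1-n^{-10}$, all $u\in\mathbb C^n$ and all admissible $f$ satisfy*

$$\|f-\tilde Au\|_1-\|f\|_1\ge\frac{\gamma\sqrt m}{2}\|u\|_U-\frac{\sqrt L}{4c_0}\|u_{S^c}\|_1. \tag{3.1}$$

The next two lemmas show that the gain $\|u\|_U$ in (3.1) pays for the possible decrease of $\|z\|_1$. In both, $0<\varepsilon<1/3$.

**Lemma 3.2.** *Let $S$ be a random subset of size $k$, with $1\le k\le n/20$. With probability at least $1-\varepsilon$, all $u\in\mathbb C^n$ satisfy*

$$\|u_S\|_1\le\tfrac1{10}\|u\|_1+CK\big(\sqrt k+\ln(1/\varepsilon)\big)\|u\|_U. \tag{3.2}$$

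**Lemma 3.3.** *For independent symmetric signs on a fixed set of size $k$, we have $\kappa_{1/2}\le CK\sqrt{k\ln(2k/\varepsilon)}$ with probability at least $1-\varepsilon$.*

For the converse we show that no dual certificate exists. The signal forces $\lambda$ to be large, and the next lemma forces it to be small.

**Lemma 3.4.** *In the setting of theorem 2.3, let $\Phi=\sqrt n\,U$ and $Q=ns/m^2$. With probability at least $0.97$, every $h$ supported in $\Lambda$ with $\|h\|_\infty\le1$ and $h_B=\omega_B$ satisfies*

$$\|\Phi^*h\|_\infty\ge c\sqrt{s\ln(e+Q)}.$$

**Lemma 3.5.** *Let $U$ be the Fourier matrix and $S$ an interval of length $k$. Constant signs have $\kappa_1\ge k/2$. Independent uniform $\pm1$ signs have $\kappa_1\ge c\sqrt{k\ln k}$ with probability at least $1-k^{-c}$.*

Appendix A.1 reduces lemmas 3.1 and 3.2 to linear processes by symmetrization and contraction, as in Talagrand's embedding of subspaces of $L_1$ [13].

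Appendix A.2 proves lemma 3.1 by chaining with Maurey's empirical method [14, 15]. The key point is that the two $\ell_1$ constraints together make the chaining sum geometric. The only logarithm left comes from the last scale.

Appendix A.3 proves lemmas 3.2 and 3.3 by truncation. Alternating truncation is used in [6, 16] and in [1], where it needs a worst-case uncertainty principle. Reducing a random support to the iterated truncation of a Gaussian vector, with odd Lipschitz residuals, appears in [10], where each round uses a fresh batch of rows. Here no rows are sampled, and the residual contracts by the Gaussian Poincaré inequality.

Appendix A.4 proves lemmas 3.4 and 3.5, and appendix A.5 deduces the theorems.

# 4. Conclusion and future works

At a fixed corruption rate, weighted $\ell_1$ minimization with Fourier measurements attains the Gaussian rate on almost every support. On the worst support with random signs, it loses exactly a factor of order $\ln k$.

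Two questions are left open. First, our sufficient condition for an individual signal uses $\kappa_{1/2}$ and the necessary one uses $\kappa_1$, and we do not claim that they match for every signal. Second, we have not optimized the guarantees for $s/m\to0$, where theorem 2 of [3] can be better than (2.2.2).

# Appendix A: supporting lemmas and proofs

Write $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$ for $q\ge1$, and let $\zeta_t$ be independent uniform signs. The soft thresholding operator $\mathcal S_\alpha(z)=(|z|-\alpha)_+\operatorname{sgn}z$ acts coordinatewise. It is odd and 1-Lipschitz, and $\|z-\mathcal S_\alpha(z)\|_\infty\le\alpha$.

We use Hoeffding's inequality (also for sampling without replacement [22]), the bounded differences inequality, and the following results.

- **(T1)** Talagrand's inequality [17], in moment form. Let $\xi_t$ be independent, real and centered, with $|\xi_t|\le1$ and variance at most $p$. For bounded $T\subset\mathbb C^n$ and $Z=\sup_{y\in T}|\langle\xi,y\rangle|$,
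$$\|Z\|_{(q)}\le C\big(\mathbb EZ+\sqrt{qp}\,\sup_T\|y\|_2+q\sup_T\|y\|_\infty\big).$$
For a single vector the first term can be omitted, which is Bernstein's inequality.
- **(T2)** Contraction [18, theorems 4.4 and 4.12]. Multiplying the terms of a vector-valued Rademacher sum by numbers in $[-1,1]$ does not increase the moments of its norm. Also, for bounded $T\subset\mathbb R^n$,
$$\Big\|\sup_T\Big|\sum\zeta_t|y_t|\Big|\Big\|_{(q)}\le2\Big\|\sup_T\Big|\sum\zeta_ty_t\Big|\Big\|_{(q)}.$$
- **(T3)** The Poincaré inequality [19]. For a standard Gaussian vector $g$ and a locally Lipschitz, square integrable real function $\varphi$, we have $\operatorname{Var}\varphi(g)\le\mathbb E\|\nabla\varphi(g)\|_2^2$.
- **(T4)** Sudakov minoration for signs [20]. If the real vectors $a_1,\dots,a_N$ satisfy $\|a_j\|_\infty\le1$ and $\|a_j-a_l\|_2\ge d$ for $j\neq l$, then $\mathbb E\max_j\langle\zeta,a_j\rangle\ge c\min(d\sqrt{\ln N},d^2)$.
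- **(T5)** The Salem–Zygmund bound [21]: $\mathbb E\sup_\varphi|\sum_{j=1}^N\zeta_je^{ij\varphi}|\ge c\sqrt{N\ln N}$.

## A.1 Sampling an ℓ1 norm

**Lemma A.1.1.** *Let $T\subset\mathbb C^n$ be compact and invariant under multiplication by scalars of modulus one. Let $p=r_0/n$ with $r_0\in[n]$. Let the $\xi_t$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. For $q\ge1$ put*

$$\mathcal E=\mathbb E\sup_T|\langle\xi,y\rangle|+\sqrt{qp}\,\sup_T\|y\|_2+q\sup_T\|y\|_\infty.$$

*Let $R$ be a random subset of size $r\le r_0$, and let $\omega$ be as in model R and independent of $R$. Then each of*

$$Z_1=\sup_T\Big|\|y_R\|_1-\frac rn\|y\|_1\Big|,\qquad Z_2=\sup_T\Big|\sum_{t\in R}\bar\omega_ty_t\Big|$$

*exceeds $C\mathcal E$ with probability at most $e^{-q}$.*

Proof: Put $Z=\sup_T|\langle\xi,y\rangle|$. By (T1) and Markov's inequality, it suffices to prove $\|Z_i\|_{(q)}\le C\|Z\|_{(q)}$. Realize $R$ as the first $r$ elements of a uniformly random ordering of $[n]$. Let $R'$ be the first $N$ elements, where $N$ is an independent binomial variable with $n$ trials. The indicators of $R'$ are then independent.

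For $Z_1$ we may assume $0<r<n$. Take $N\sim\mathrm{Bin}(n,r/n)$, and put

$$d=\mathbb E(N-r)_+=\mathbb E(r-N)_+\le\tfrac12\sqrt{r(n-r)/n}.$$

Given $R$, a point of $R$ lies in $R'$ with probability $1-d/r$, and any other point does so with probability $d/(n-r)$. Hence

$$\mathbb E[1_{R'}-r/n\mid R]=\theta\,(1_R-r/n),\qquad\theta=1-\frac{dn}{r(n-r)}\ge1-\frac1{\sqrt2}>\frac14 .$$

Jensen's inequality and symmetrization give the first inequality in

$$\|Z_1\|_{(q)}\le8\Big\|\sup_T\Big|\sum_{t\in R'}\zeta_t|y_t|\Big|\Big\|_{(q)}\le8\Big\|\sup_T\Big|\sum_t\xi_t|y_t|\Big|\Big\|_{(q)}.$$

The second enlarges $R'$ to density $p$, using (T2). Now $|z|$ is the average of $\frac\pi2|\operatorname{Re}(e^{i\varphi}z)|$ over $\varphi$. By the invariance of $T$ and (T2), the right side is at most $8\pi\|Z\|_{(q)}$.

For $Z_2$, symmetry lets us replace $\omega_t$ by $\zeta_t\omega_t$. Applying (T2) to the real and imaginary parts of $\omega_t$ gives

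$$\|Z_2\|_{(q)}\le2\Big\|\sup_T\Big|\sum_{t\in R}\zeta_ty_t\Big|\Big\|_{(q)}.$$

Take $N\sim\mathrm{Bin}(n,p)$. The event $N\ge r_0$ has probability at least $1/2$, is independent of $R$, and implies $R\subseteq R'$. By (T2) again, $\|Z_2\|_{(q)}\le4\|Z\|_{(q)}$. ■

## A.2 Bounding the effect of the corruptions

**Lemma A.2.1.** *For each $l\in[n]$, the unit $\ell_1$ ball of $\mathbb C^n$ has a partition into at most $(5en/l)^{2l}$ cells such that any $w,w'$ in the same cell satisfy*

$$\|w-w'\|_2\le\frac C{\sqrt l},\qquad\|U(w-w')\|_\infty\le\frac{CK}l\Big(\frac ln\Big)^{1/4}.$$

Proof: Each $w$ in the ball is the mean of a random vector with values in $\{\pm\sqrt2e_j,\pm i\sqrt2e_j\}$. Let $\tilde w$ be the average of $l$ independent copies. Then $\mathbb E\|w-\tilde w\|_2^2\le2/l$. Each coordinate of $U(w-\tilde w)$ is an average of $l$ independent centered variables bounded by $CK/\sqrt n$, so its fourth moment is at most $CK^4/(nl)^2$. By Markov's inequality, some realization satisfies both

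$$\|w-\tilde w\|_2\le C/\sqrt l\quad\text{and}\quad\|U(w-\tilde w)\|_4^4\le lh^4,\qquad\text{where } h=CKl^{-3/4}n^{-1/4}.$$

Fix such a $\tilde w$ for each $w$. Round the real and imaginary parts of $U(w-\tilde w)/h$ toward zero. This gives $z\in\mathbb Z^{2n}$ with $\|z\|_1\le\|z\|_4^4\le l$. Each of $\tilde w$ and $z$ has at most $\binom{4n+l}l\le(5en/l)^l$ possible values. Partition the ball according to the pair $(\tilde w,z)$. Within a cell, $\|w-w'\|_2\le C/\sqrt l$ and $\|U(w-w')\|_\infty\le2\sqrt2\,h$. ■

For $\alpha,\beta>0$ and $|S|=k$, define

$$T=\{y\in\mathbb C^n:\ \alpha\|y\|_1+\beta\|(U^*y)_{S^c}\|_1\le1\}. \tag{A.2.1}$$

Let $\Pi$ be the orthogonal projection onto the span of the columns of $U$ indexed by $S$. Then

$$y=\Pi y+Uw\ \text{ with }w=(U^*y)_{S^c},\qquad|\Pi_{tt'}|\le\frac{K^2k}n,\qquad\sum_{t'}|\Pi_{tt'}|^2=\Pi_{tt}. \tag{A.2.2}$$

**Lemma A.2.2.** *Let $\xi$ be as in lemma A.1.1. For every $0<\delta\le1$,*

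$$\begin{aligned}\mathbb E\sup_T|\langle\xi,y\rangle|\le{}&\frac C\alpha\Big(\sqrt{\frac{pK^2k\ln n}n}+\frac{K^2k\ln n}n\Big)+C\sqrt{\frac K{\alpha\beta}}\,\delta^{1/16}\\&+\frac C\beta\Big(\sqrt{p\ln(e/\delta)}+\frac{K\ln(e/\delta)}{\sqrt n}\Big).\end{aligned}$$

Proof: On $T$ we have $|\langle\xi,\Pi y\rangle|\le\|\Pi\xi\|_\infty/\alpha$. By (A.2.2), Bernstein's inequality and a union bound over the $n$ coordinates, this contributes the first term.

It remains to bound $\sup_V|\langle\xi,Uw\rangle|$, where $V=\{(U^*y)_{S^c}:y\in T\}$. The set $V$ contains $0$ and lies in the $\ell_1$ ball of radius $1/\beta$. If $w,w'\in V$ come from $y,y'\in T$, then

$$\|w-w'\|_2^2=\langle y-y',U(w-w')\rangle\le\frac2\alpha\|U(w-w')\|_\infty. \tag{A.2.3}$$

Scale the partition of lemma A.2.1 by $1/\beta$ and restrict it to $V$. By (A.2.3), its cells have Euclidean diameter at most

$$d_l=C\sqrt{\frac K{\alpha\beta l}}\Big(\frac ln\Big)^{1/8}.$$

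For $l=2^j$, choose one point in each nonempty cell, and let $\pi_jw$ be the point chosen in the cell of $w$. Put $\pi_{-1}w=0$. Let $J$ be the largest integer with $2^J\le\delta n$ if $\delta n\ge1$, and let $J=-1$ otherwise.

For $0\le j\le J$, the increment $\pi_jw-\pi_{j-1}w$ has Euclidean norm at most $Cd_{2^j}$. For $j=0$ this follows from (A.2.3) with $w'=0$, since $\|Uw\|_\infty\le K/(\beta\sqrt n)$ on $V$. The increment takes at most $\exp(C2^j\ln(en/2^j))$ values. Hoeffding's inequality therefore gives

$$\mathbb E\sup_V|\langle\xi,U\pi_Jw\rangle|\le C\sqrt{\frac K{\alpha\beta}}\sum_{j=0}^J\Big(\frac{2^j}n\Big)^{1/8}\sqrt{\ln\frac{en}{2^j}}\le C\sqrt{\frac K{\alpha\beta}}\,\delta^{1/16}.$$

The remainder $r=w-\pi_Jw$ satisfies $\|r\|_1\le2/\beta$ and $\|r\|_2\le C/(\beta\sqrt{\delta n})$. The latter follows from the first bound in lemma A.2.1, or directly if $J=-1$. Let $\nu=2\ln(e/\delta)\ge2$, with conjugate exponent $\nu'$. Then

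$$\|r\|_{\nu'}\le\|r\|_1^{1-2/\nu}\|r\|_2^{2/\nu}\le C\beta^{-1}(\delta n)^{-1/\nu}.$$

Bernstein's inequality gives $\mathbb E\|U^*\xi\|_\nu\le Cn^{1/\nu}(\sqrt{\nu p}+\nu K/\sqrt n)$. Since $\delta^{-1/\nu}\le\sqrt e$, Hölder's inequality yields the last term. ■

**Proof of lemma 3.1:** Take

$$p=m/n,\qquad\alpha=\gamma p/2,\qquad\beta=D\sqrt{pL},\qquad\delta=e^{-12L},\qquad q=11\ln n,$$

where $D$ is a large absolute constant. We bound the quantity $\mathcal E$ of lemma A.1.1 for the set (A.2.1).

Consider the three terms in lemma A.2.2.

- The first is at most $C(\sqrt{k\ln n/M}+k\ln n/M)\le C/\sqrt{C_0}$.
- Since $K^2/(\gamma^2p)=n/M\le e^L$, we have $K/(\alpha\beta)\le2e^{3L/2}/D$. So the second is at most $C/\sqrt D$.
- The third is at most $CD^{-1}(1+\sqrt{L/M})\le C/D$, because $L\le\ln(en)\le M$.

Next, by (A.2.2), every $y\in T$ satisfies

$$\|y\|_\infty\le\frac{K^2k}{n\alpha}+\frac K{\beta\sqrt n}=\gamma\Delta,\qquad\text{where }\Delta=\frac{2k}M+\frac1{D\sqrt{ML}}.$$

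Hence $p\|y\|_2^2\le p\|y\|_\infty/\alpha\le2\Delta$. The function $t\ln(en/t)$ increases on $(0,n]$ and $M\ge\ln n$, so $ML\ge\frac12\ln^2n$. Therefore $q\Delta\le C(1/C_0+1/D)$.

Thus $\mathcal E$ is as small as we wish once $C_0$ and $D$ are large. Apply lemma A.1.1 with $r_0=m$ twice. For $R=G$, use $Z_1$. For $R=B$, use $Z_1$ in model A and $Z_2$ in model R. Both suprema are at most $1/2$, except with probability $2n^{-11}\le n^{-10}$.

Put $y=Uu$, so that $\tilde Au=p^{-1/2}y_\Lambda$. By convexity of the modulus,

$$\sqrt p\,\big(\|f-\tilde Au\|_1-\|f\|_1\big)\ge\begin{cases}\|y_G\|_1-\|y_B\|_1&\text{in model A},\\ \|y_G\|_1-\big|\sum_{t\in B}\bar\omega_ty_t\big|&\text{in model R}.\end{cases}$$

By homogeneity, on the event above the right side is at least

$$\gamma p\|y\|_1-\alpha\|y\|_1-\beta\|u_{S^c}\|_1.$$

Dividing by $\sqrt p$ gives (3.1) with $c_0=1/(4D)$. ■

## A.3 Bounding the cost of the signal

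For $\tau>0$ let $T_\tau=\{u:\|u\|_1\le1,\ \|u\|_U\le1/\tau\}$.

**Lemma A.3.1.** *For every fixed $S$ of size $k$,*

$$\mathbb E\sup_{u\in T_\tau}\Big|\sum_{j\in S}\zeta_ju_j\Big|\le C\,(K^2k/\tau^2)^{1/6}.$$

Proof: Assume $k\ge1$ and put $\alpha=(2K^2k/\tau^2)^{1/6}$. The left side is at most $1$, so we may assume $\alpha\le1/4$. Let $g$ be a standard Gaussian vector in $\mathbb R^S$, extended by zero. Write $g_j=\zeta_j|g_j|$. By Jensen's inequality, it suffices to prove $\mathbb E\sup_{T_\tau}|\langle g,u\rangle|\le8\alpha$.

Put $\alpha_i=2^{-i}\alpha$ and $\beta_i=\alpha_i\tau/\sqrt n$. Define

$$z_0=g,\qquad w_i=\mathcal S_{\alpha_i}(z_i),\qquad z_{i+1}=U^*\mathcal S_{\beta_i}(Uw_i).$$

For $u\in T_\tau$,

$$|\langle z_i-z_{i+1},u\rangle|\le\alpha_i\|u\|_1+\beta_i\|Uu\|_1\le2\alpha_i. \tag{A.3.1}$$

All the $z_i$ and $w_i$ are odd 1-Lipschitz functions of $g$. Put $E_i=\mathbb E\|z_i\|_2^2$. Applying (T3) to $\|z_i\|_2^2$ gives $\mathbb E\|z_i\|_2^4\le E_i(E_i+4)$.

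Fix $i$, and let

$$N=\#\{j:|z_i(j)|\ge\alpha_i\}\le\|z_i\|_2^2/\alpha_i^2.$$

Near any given $g$, only these $N$ coordinates of $w_i$ can be nonzero. So $X_t=(Uw_i)_t$ has local Lipschitz constant at most $K\sqrt{N/n}$. It has mean zero because it is odd. Applying (T3) to $\operatorname{Re}X_t$, $\operatorname{Im}X_t$ and $|X_t|^2$ gives

$$\mathbb E|X_t|^2\le\frac{2K^2}n\mathbb EN,\qquad\operatorname{Var}|X_t|^2\le\frac{4K^2}n\mathbb E\big(N|X_t|^2\big).$$

It follows that

$$\mathbb E|X_t|^4\le\frac{K^2}n\Big(2\,\mathbb EN\;\mathbb E|X_t|^2+4\,\mathbb E\big(N|X_t|^2\big)\Big).$$

Summing over $t$ and using $\sum_t|X_t|^2\le\|z_i\|_2^2$, we get

$$\mathbb E\|Uw_i\|_4^4\le\frac{6K^2}{n\alpha_i^2}\,\mathbb E\|z_i\|_2^4.$$

Since $(|x|-\beta_i)_+\le|x|^2/(4\beta_i)$,

$$E_{i+1}\le\frac{3K^2}{8n\alpha_i^2\beta_i^2}E_i(E_i+4)=\frac{3\alpha^2\,16^i}{16k}E_i(E_i+4). \tag{A.3.2}$$

Let $I$ be the largest integer with $16^I\le k$. Suppose $i\le I$ and $E_i\le16^{-i}k$. Then $E_i+4\le5\cdot16^{-i}k$, and (A.3.2) gives $E_{i+1}\le\alpha^2E_i\le E_i/16$. As $E_0=k$, induction yields $E_I\le16$ and $E_{I+1}\le16\alpha^2$.

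Finally, $\|u\|_2\le1$ on $T_\tau$. Summing (A.3.1) gives $\mathbb E\sup_{T_\tau}|\langle g,u\rangle|\le4\alpha+\sqrt{E_{I+1}}\le8\alpha$. ■

**Proof of lemma 3.2:** Put $q=\ln(1/\varepsilon)\ge1$ and $\tau=DK(\sqrt k+q)$. We apply lemma A.1.1 to $T_\tau$ with $r=r_0=k$.

The support of $\xi$ has expected size $k$. Conditioning on it, lemma A.3.1 and Jensen's inequality give $\mathbb E\sup_{T_\tau}|\langle\xi,u\rangle|\le CD^{-1/3}$. By (2.1.4), $\|u\|_2^2\le\|u\|_\infty\le K/\tau\le1/(Dq)$ on $T_\tau$. Thus $\mathcal E\le CD^{-1/3}$.

For a large absolute $D$, we have $Z_1\le1/20$ with probability at least $1-\varepsilon$. By homogeneity,

$$\|u_S\|_1\le\frac kn\|u\|_1+\frac1{20}\big(\|u\|_1+\tau\|u\|_U\big)$$

for all $u$. This implies (3.2). ■

**Proof of lemma 3.3:** Put $y=U\sigma$ and $V_t=\sum_{j\in S}|U_{tj}|^2$. Then $V_t\le K^2k/n$ and $\sum_tV_t=k$. Coordinates with $V_t=0$ vanish. For the others, Hoeffding's inequality gives $\mathbb P(|y_t|\ge a)\le4e^{-a^2/(4V_t)}$, and hence

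$$\mathbb E(|y_t|-\beta)_+^2\le16V_te^{-\beta^2/(4V_t)}.$$

Take $\beta=\tau/\sqrt n$ with $\tau=2K\sqrt{k\ln(64k/\varepsilon)}$, and put $r=U^*\mathcal S_\beta(y)$. Then $\mathbb E\|r\|_2^2\le\varepsilon/4$, so $\|r\|_2\le1/2$ with probability at least $1-\varepsilon$. On that event, (2.1.4) gives

$$|\langle\sigma,u\rangle|\le\beta\|Uu\|_1+\tfrac12\|u\|_2\le\big(\tau+\tfrac12K\sqrt k\big)\|u\|_U+\tfrac12\|u_{S^c}\|_1$$

for all $u$. ■

## A.4 Obstructions to a dual certificate

**Proof of lemma 3.4:** Parseval's identity gives $\|\Phi^*h\|_\infty\ge\|h\|_2\ge\sqrt s$. We may therefore assume that $Q$ exceeds a large absolute constant. Note that $Q\le n$. Put $N=\lfloor\sqrt Q\rfloor$ and $H=\lceil n/(4N)\rceil$. Choose $H$ disjoint blocks of $N$ integers in $[1,n/2)$.

Let $a_j=(\cos(2\pi tj/n))_{t\in B}$. For distinct $j,l\in[1,n/2)$, the function $(\cos(2\pi tj/n)-\cos(2\pi tl/n))^2$ takes values in $[0,4]$ and has mean $1$ over $t\in[n]$. By Hoeffding's inequality, all such pairs satisfy $\|a_j-a_l\|_2^2\ge s/2$, except with probability $n^2e^{-s/32}\le0.01$. Fix such a $B$.

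In each block choose an index $j$ that maximizes $\langle\omega_B,a_j\rangle$. Let $\Psi$ be the average of these $H$ maxima, and let $u$ be the average of the corresponding coordinate vectors. Thus $\|u\|_1=1$ and $\|u\|_2=H^{-1/2}$.

By (T4) and $s\ge\ln N$, we have $\mathbb E_\omega\Psi\ge c\sqrt{s\ln N}$. Changing one sign changes $\Psi$ by at most $2$. By bounded differences, $\Psi\ge\frac12\mathbb E_\omega\Psi$, except with probability $N^{-c}\le0.01$.

Given $(B,\omega)$, the vector $u$ is fixed, and each point outside $B$ lies in $G$ with probability $(m-s)/(n-s)\le m/n$. So

$$\mathbb E\big[\|(\Phi u)_G\|_1\mid B,\omega\big]\le m\|u\|_U\le\frac m{\sqrt H}\le2\sqrt s\,Q^{-1/4}.$$

Hence $\|(\Phi u)_G\|_1\le\sqrt s$, except with probability $0.01$. On these three events, every $h$ as in the statement satisfies

$$\|\Phi^*h\|_\infty\ge\operatorname{Re}\langle h,\Phi u\rangle\ge\Psi-\|(\Phi u)_G\|_1\ge c\sqrt{s\ln Q}.\qquad■$$

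**Proof of lemma 3.5:** Let $d=\lfloor(k-1)/2\rfloor$, and choose $j_0$ with $\{j_0-d,\dots,j_0+d\}\subseteq S$. For real $\varphi$ put

$$u_{j_0+j}=\Big(1-\frac{|j|}{d+1}\Big)e^{ij\varphi}\quad\text{for }|j|\le d,$$

and let $u$ vanish elsewhere. Then $\sqrt n\,|(Uu)_t|$ is the Fejér kernel of degree $d$ at $2\pi t/n+\varphi$. Since $d<n$, its average over $t$ is $1$, so $\|u\|_U=1$. Multiplying $u$ by a suitable phase gives

$$\kappa_1\ge Y:=\sup_\varphi\Big|\sum_{|j|\le d}\Big(1-\frac{|j|}{d+1}\Big)\bar\sigma_{j_0+j}\,e^{ij\varphi}\Big|.$$

For constant signs, $Y=d+1\ge k/2$. For random signs, the weights are at least $1/2$ when $|j|\le d/2$, so (T2) and (T5) give $\mathbb EY\ge c\sqrt{k\ln k}$. (For bounded $k$, use $Y\ge1$.) Bounded differences gives $\mathbb P(Y<\frac12\mathbb EY)\le k^{-c}$. ■

## A.5 Proof of the theorems

**Proof of theorems 2.1, 2.2 and 2.4:** It suffices to prove (2.4.1). Indeed, $F$ is coercive and so has a minimizer, and (2.4.1) forces $u=0$ when $v=0$ and $x^{(0)}_{S^c}=0$.

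Let $x^{(0)}+u$ be a minimizer. On the event of lemma 3.1, and for $\lambda\le c_0/\sqrt L$,

$$0\ge\|x^{(0)}+u\|_1-\|x^{(0)}\|_1+\frac{\lambda\gamma\sqrt m}2\|u\|_U-\frac14\|u_{S^c}\|_1-2\lambda\|v\|_1. \tag{A.5.1}$$

*The setting of theorem 2.2.* By convexity and definition 2.2,

$$\begin{aligned}\|x^{(0)}+u\|_1-\|x^{(0)}\|_1&\ge\operatorname{Re}\langle\sigma,u\rangle+\|u_{S^c}\|_1-2\|x^{(0)}_{S^c}\|_1\\&\ge\tfrac12\|u_{S^c}\|_1-\kappa_{1/2}\|u\|_U-2\|x^{(0)}_{S^c}\|_1.\end{aligned}$$

Condition (2.2.3) gives $\kappa_{1/2}\le\lambda\gamma\sqrt m/4$. Inserting both bounds in (A.5.1) proves (2.4.1).

*The setting of theorem 2.1(ii).* Since $\ln n\le L+\ln k+\ln(M/k)$, for a sufficiently large $C$ we have

$$M\ge Ck\ln(2k)L\quad\Longrightarrow\quad M\ge C_0k\ln n. \tag{A.5.2}$$

So lemma 3.1 applies. Also $\lambda\gamma\sqrt m=c_0K\sqrt{M/L}$. By (2.2.2) and lemma 3.3, this is at least $4\kappa_{1/2}$ with probability at least $1-\varepsilon$. The previous case and a union bound finish the proof.

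*The setting of theorem 2.1(i).* By (2.2.1) and (A.5.2) with $k=1$, lemma 3.1 applies to the empty set. Hence (A.5.1) holds with $\|u\|_1$ in place of $\|u_{S^c}\|_1$.

Condition (2.2.1) also gives $k\le M/C\le n/20$. It makes the coefficient of $\|u\|_U$ in (3.2) at most $\lambda\gamma\sqrt m/8$. On the event of lemma 3.2,

$$\begin{aligned}\|x^{(0)}+u\|_1-\|x^{(0)}\|_1&\ge\|u\|_1-2\|u_S\|_1-2\|x^{(0)}_{S^c}\|_1\\&\ge\tfrac45\|u\|_1-\tfrac14\lambda\gamma\sqrt m\,\|u\|_U-2\|x^{(0)}_{S^c}\|_1.\end{aligned}$$

Together these prove (2.4.1) with $\|u\|_1$ on the left. ■

**Proof of theorem 2.3:** Fix a maximizer $u$ in the definition of $\kappa_1$. Since $\mathbb E\|(\Phi u)_\Lambda\|_1=m\|u\|_U\le m$, we have $\|(\Phi u)_\Lambda\|_1\le50m$ with probability at least $0.98$. Work on this event and on the event of lemma 3.4. Neither depends on $\lambda$.

Suppose $x^{(0)}$ minimizes $F$ for some $\lambda>0$, and put $\theta=\lambda/\sqrt m$. The condition $0\in\partial F(x^{(0)})$ provides $h$ supported in $\Lambda$ such that

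$$\|h\|_\infty\le1,\qquad h_B=\omega_B,\qquad\theta(\Phi^*h)_S=\sigma,\qquad\theta\|\Phi^*h\|_\infty\le1.$$

Therefore $\kappa_1\le\theta\operatorname{Re}\langle\Phi^*h,u\rangle\le50\,\theta m$. Together with lemma 3.4, this gives

$$c\sqrt{s\ln(e+Q)}\le\|\Phi^*h\|_\infty\le\frac1\theta\le\frac{50m}{\kappa_1}.$$

This contradicts (2.2.4) when the constant there is small enough. ■
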